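\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\init}{in}

\title{Irreducible factors of predictive rules\\ for Beta-polynomial priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the prior of an exchangeable binary sequence be a Beta density multiplied by a polynomial of degree \(d\ge2\) which does not vanish at \(0\) or \(1\). The predictive probability is then a rational function of the counts, built from a polynomial \(Q\) of degree \(d\) in two variables. Gnedin showed by computer algebra that for small \(d\) this function does not split into linear factors, and conjectured the same for all \(d\). We prove the conjecture as a consequence of stronger restrictions on the factors. For a probability density \(Q\) has at most one linear factor, and for a signed density it has none, one or three; we list all the priors for which a linear factor occurs. In both cases some irreducible factor of \(Q\) has degree exceeding \(d/100\), the number of irreducible factors is \(O(\log^4d)\), and none of them cancels from the predictive rule. Hence a rule of this class can be composed of factors of degree at most \(k\) only if \(d<100k\).
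\end{abstract}

\section{Introduction}\label{sec:intro}

The law of an exchangeable sequence of wins and losses is determined by its predictive rule, the probability \(\pi(A,B)\) of a win following \(A\) wins and \(B\) losses. For a Beta prior this is the rule of the Markov--P\'olya urn,
\[
\pi(A,B)=\frac{A+\alpha}{A+B+\alpha+\beta},
\]
with Laplace's Rule of Succession appearing for \(\alpha=\beta=1\). Linearity of prediction essentially singles out the Beta family \cite{DY}, and one may ask how much is gained by allowing products of simple factors.

Gnedin \cite{Gnedin} came to this question in a model where new players are compared with a benchmark, chosen from an initial group according to a prior on the ranks. The mixing densities of that model are polynomial, and after Beta tilting they take the form \(c\,x^a(1-x)^bP(x)\) with \(P(0)P(1)\ne0\). The predictive rule splits into linear factors when the degree \(d\) of \(P\) is at most one. The factorisation theorem of \cite{Gnedin} says that for \(d\le7\) the only other case is the sign-changing cubic \((2-x)(1+x)(1-2x)\); another version of the preprint reaches \(d\le8\). The proof examines \((d-1)!\) linear systems by computer, and the statement for general \(d\) is left as a conjecture.

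Factors of higher degree do occur. Let the rank of the benchmark among five players have odds \(4:5:4:5:4\). Then \(d=4\), and
\begin{equation}\label{eq:five}
\pi(A,B)=\frac{A+1}{A+B+6}\cdot\frac{g_1(A+1,B)}{g_1(A,B)}\cdot\frac{g_2(A+1,B)}{g_2(A,B)},
\end{equation}
where
\[
g_1=A^2+AB+B^2+6A+6B+11,\qquad g_2=A^2+4AB+B^2+9A+9B+12.
\]
The conjecture does not exclude long products of this kind, nor rules having many linear factors alongside a nonlinear one. We show that neither exists. For a probability density of the above form with \(d\ge2\), the denominator of the rule has at most one linear factor besides the one depending on \(A+B\). It has \(O(\log^4d)\) irreducible factors in all, and one of them has degree exceeding \(d/100\).

Our starting point is that the denominator, continued to negative counts, vanishes on a triangular array of lattice points. Complete splitting thus becomes a covering of the array by \(d\) lines. Such coverings are the subject of Problem~1 of the 2025 International Mathematical Olympiad \cite{IMO}, which asserts that the number of lines not parallel to a side is \(0\), \(1\) or \(3\); see also \cite{BCH} for coverings with multiplicity. Once the translation is made, the conjecture itself follows from that problem, and we borrow from its solution the idea of looking at the boundary of the triangle. The work in this paper concerns coverings by curves with components of arbitrary degrees, for which the boundary alone is not enough.

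To count lattice points on the nonlinear components we adapt ideas of Jarn\'ik \cite{Jarnik} and of Bombieri and Pila \cite{BP}. The general bounds of \cite{BP,BCN}, applied to the array, would give a factor of degree \(d/(\log d)^{O(1)}\). We remove the logarithm, and control the small factors as well, by using that on the rows close to a side nearly all the roots are lattice points.

Section~\ref{sec:rule} fixes the notation and states the factorisation theorem. The triangle is introduced in Section~\ref{sec:triangle}. Linear factors are classified in Section~\ref{sec:linear}, cancellation is excluded in Section~\ref{sec:degree}, and the nonlinear factors are bounded in Section~\ref{sec:nonlinear}. Section~\ref{sec:bench} returns to the benchmark model. No proof relies on machine computation.

\section{Factorisation of the predictive rule}\label{sec:rule}

By a {\it cofactor} of degree \(d\) we mean a real polynomial \(P\) of degree exactly \(d\) with \(P(0)P(1)\neq0\). Consider the possibly signed density
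\[
f(x)=c\,x^a(1-x)^bP(x),\qquad a,b>-1,\quad c>0,
\]
with moments \(m(A,B)=\int_0^1x^A(1-x)^Bf(x)\,{\rm d}x\) and predictive rule \(\pi(A,B)=m(A+1,B)/m(A,B)\). We write \([y]^\uparrow_j\) and \([y]^\downarrow_j\) for the rising and falling factorials. Put \(u=A+a+1\), \(v=B+b+1\), and
\begin{equation}\label{eq:Q}
P(x)=\sum_{j=0}^dc_jx^j(1-x)^{d-j},\qquad Q(u,v):=\sum_{j=0}^dc_j[u]^\uparrow_j[v]^\uparrow_{d-j}.
\end{equation}
The Beta integral gives
\begin{equation}\label{eq:moment}
\int_0^1x^{u-1}(1-x)^{v-1}P(x)\,{\rm d}x=\frac{\mathrm B(u,v)\,Q(u,v)}{[u+v]^\uparrow_d},\qquad u,v>0,
\end{equation}
whence, as in \cite{Gnedin},
\begin{equation}\label{eq:pi}
\pi(A,B)=\frac{u\,Q(u+1,v)}{(u+v+d)\,Q(u,v)}.
\end{equation}
We regard \(\pi\) as the rational function \eqref{eq:pi}. Irreducibility is understood over \(\mathbb C\) unless another field is named, and proportional factors are identified.

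\begin{theorem}\label{thm:main}
Let \(P\) be a cofactor of degree \(d\ge2\), and let \(r=\lceil\log_2d\rceil\).
\begin{enumerate}[label=(\roman*)]
\item The fraction \eqref{eq:pi} is in lowest terms, and \(Q\) has no repeated factor.
\item The number of linear factors of \(Q\) is \(0\), \(1\) or \(3\). It is at most \(1\) if \(f\) is a probability density.
\item For \(k\ge2\), the sum \(s_k\) of the degrees of those irreducible factors of \(Q\) whose degree lies between \(2\) and \(k\) satisfies
\[
s_k\le\min\Bigl\{10\sqrt{(k-1)d},\ 100\,r^3k\Bigr\}.
\]
\item Some irreducible factor of \(Q\) has degree exceeding \(d/100\), and the number of irreducible factors is at most \(100\,r^4\).
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:triangle}--\ref{sec:nonlinear}. Say that \(\pi\) {\it splits in degree} \(k\ge1\) if it is a product of ratios of complex polynomials of degree at most \(k\). The second assertion below is the conjecture of \cite{Gnedin}.

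\begin{corollary}\label{cor:split}
Let \(P\) be a cofactor of any degree \(d\). If \(\pi\) splits in degree \(k\), then \(d<100k\). It splits in degree one precisely when \(d\le1\) or \(P\propto(2-x)(1+x)(1-2x)\); the latter case is impossible for a probability density.
\end{corollary}

\begin{proof}
The case \(d\le1\) is evident from \eqref{eq:pi}. For \(d\ge2\), by (i) and unique factorisation, \(\pi\) splits in degree \(k\) if and only if all irreducible factors of \(Q\) have degree at most \(k\). So (iv) gives \(d<100k\). For \(k=1\) the condition is that \(Q\) has \(d\) linear factors, which by (ii) requires \(d=3\) and a signed \(f\). Theorem~\ref{thm:three} identifies the cofactor.
\end{proof}

Every rule with \(d\le k\) splits in degree \(k\), so the bound \(d<100k\) is of the right order.

\section{The triangle of zeros}\label{sec:triangle}

In Sections~\ref{sec:triangle}--\ref{sec:nonlinear} we assume \(d\ge2\) and set \(N=d-1\). Introduce the coordinates
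\[
\xi=-u,\qquad\eta=-v,\qquad\zeta=u+v+N
\]
on the plane \(\xi+\eta+\zeta=N\), omitting \(\zeta\) when convenient. Let \(\T\) be the set of points of this plane with nonnegative integer coordinates, and put
\begin{equation}\label{eq:q}
q(\xi,\eta):=(-1)^dQ(-\xi,-\eta)=\sum_{j=0}^dc_j[\xi]^\downarrow_j[\eta]^\downarrow_{d-j}.
\end{equation}
The homogeneous part of degree \(d\) of \(q\) is a form \(p=\sum_jc_jX^jY^{d-j}\) on the plane of directions \(X+Y+Z=0\), and
\begin{equation}\label{eq:p}
P(x)=p(x,1-x,-1).
\end{equation}
Formulas \eqref{eq:Q}, \eqref{eq:moment}, \eqref{eq:q} and \eqref{eq:p} remain valid for all polynomials \(P\) of degree at most \(d\).

\begin{lemma}\label{lem:iso}
The map \(P\mapsto q\) is a linear isomorphism from the real polynomials of degree at most \(d\) onto the space \(\mathcal V\) of real polynomials in \((\xi,\eta)\) of degree at most \(d\) vanishing on \(\T\). An element \(q\in\mathcal V\) is determined by \(p\), and permuting \((\xi,\eta,\zeta)\) in \(q\) corresponds to permuting \((X,Y,Z)\) in \(p\).
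\end{lemma}

\begin{proof}
At a point of \(\T\) we have \(\xi<j\) or \(\eta<d-j\) for each \(j\), so all terms of \eqref{eq:q} vanish. A nonzero polynomial \(\sum_{i+j\le N}\gamma_{ij}[\xi]^\downarrow_i[\eta]^\downarrow_j\) cannot vanish on \(\T\): if \(\gamma_{ij}\neq0\) with \(i+j\) minimal, its value at \((i,j)\) is \(\gamma_{ij}\,i!\,j!\). Hence an element of \(\mathcal V\) is determined by its part of degree \(d\), and by \eqref{eq:q} every form occurs as such a part. The last claim follows from the symmetry of \(\T\).
\end{proof}

For \(0\le j\le d\), each of the three lines \(\xi=j\), \(\eta=j\), \(\zeta=j\) will be called a {\it row of index} \(j\). It contains \(d-j\) points of \(\T\). The rows of index \(0\) are the {\it sides}.

\begin{lemma}\label{lem:rows}
Let \(P\) be a cofactor of degree \(d\).
\begin{enumerate}[label=(\alph*)]
\item A factor of \(q\) of degree \(h\) has degree exactly \(h\) on every row.
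\item On a row of index \(j\), at most \(j\) complex roots of \(q\), counted with multiplicity, lie outside \(\T\). On a side all roots are simple. In particular, \(q\) has no repeated factor.
\item Every irreducible factor \(G\) of \(q\), normalised to be monic in \(\xi\), has real coefficients. They are rational if those of \(P\) are.
\end{enumerate}
\end{lemma}

\begin{proof}
The values of \(p\) at \((0,1,-1)\), \((1,0,-1)\), \((1,-1,0)\) are \(P(0)\), \(P(1)\) and the leading coefficient of \(P\). They are nonzero, which gives (a). Of the \(d\) roots of \(q\) on a row, \(d-j\) are supplied by distinct points of \(\T\), which gives (b).

By (a) the coefficient of \(\xi^h\) in \(G\) is a nonzero constant, and after normalisation \(G(\xi,0)\) is monic with integer roots. An automorphism of \(\mathbb C\) fixing the coefficients of \(P\) therefore maps \(G\) to an irreducible factor of \(q\) with the same restriction to \(\eta=0\). As \(q(\xi,0)\) has simple roots, the image is \(G\) itself. This proves (c).
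\end{proof}

Conversely, if one of the three values of \(p\) above is zero, then \(q\) vanishes identically on a side. Thus cofactors correspond exactly to real curves of degree \(d\) which pass through \(\T\) and contain no side, and Theorem~\ref{thm:main} applies to the components of every such curve.

\begin{example}\label{ex:five}
For \(d=4\), the conic \(\xi\eta+\eta\zeta+\zeta\xi=2\) passes through the six permutations of \((2,1,0)\). The other four points of \(\T\), the vertices and the centre, lie on the conic \(\eta\zeta+\zeta\xi=2\xi\eta\). The union corresponds to
\[
Q=(u^2+uv+v^2+3u+3v+2)(u^2+4uv+v^2+3u+3v),\qquad(c_0,\dots,c_4)=(1,5,6,5,1).
\]
For \(a=b=0\) this gives the rule \eqref{eq:five}, the rank odds being \(c_j/\binom4j\).
\end{example}

\section{Linear factors}\label{sec:linear}

Throughout this section \(P\) is a cofactor of degree \(d\ge2\).

\begin{lemma}\label{lem:cevian}
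The zero line of a linear factor of \(q\) joins a vertex of \(\T\) to a point of \(\T\) in the interior of the opposite side. Different linear factors pass through different vertices.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rows} the factor is real and has exactly one zero on each side, which belongs to \(\T\). If it vanished at no vertex, it would have the same sign at two vertices, hence no zero on the segment between them. So it vanishes at a vertex. It cannot vanish at two vertices, and its zero on the opposite side is therefore interior. The last claim holds because the roots of \(q\) on a side are simple.
\end{proof}

A line of this kind through the vertex \((0,0,N)\) has equation \(\mu\xi=\lambda\eta\), where
\begin{equation}\label{eq:lm}
\lambda,\mu,e\ \text{are positive integers},\qquad\gcd(\lambda,\mu)=1,\qquad(\lambda+\mu)e=N.
\end{equation}
It contains \(e+1\) points of \(\T\), namely \((i\lambda,i\mu,N-i(\lambda+\mu))\), \(0\le i\le e\).

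\begin{proposition}[Priors with a linear factor]\label{prop:linear}
Every linear factor of \(Q\) appears in the left column below, for some parameters satisfying \eqref{eq:lm}. For such parameters, the polynomial on the left divides \(Q\) if and only if \(P\) has the form on the right, with a real binary form \(\Phi\) of degree \(e\):
\[
\begin{array}{l@{\qquad\quad}l}
\mu u-\lambda v, & \bigl(\mu x-\lambda(1-x)\bigr)\,\Phi\bigl(x^\lambda(1-x)^\mu,\,1\bigr),\\[3pt]
\lambda u+(\lambda+\mu)v+\lambda N, & \bigl(\lambda+\mu(1-x)\bigr)\,\Phi\bigl((1-x)^\lambda,\,x^{\lambda+\mu}\bigr),\\[3pt]
(\lambda+\mu)u+\lambda v+\lambda N, & (\lambda+\mu x)\,\Phi\bigl(x^\lambda,\,(1-x)^{\lambda+\mu}\bigr).
\end{array}
\]
\end{proposition}

\begin{proof}
Up to sign, the left column consists of \(\mu\xi-\lambda\eta\), \(\mu\eta-\lambda\zeta\) and \(\mu\xi-\lambda\zeta\), so the first claim is Lemma~\ref{lem:cevian}.

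Let \(L=\mu\xi-\lambda\eta\), and let \(\mathcal V_L\) consist of the multiples of \(L\) in \(\mathcal V\). For \(q\in\mathcal V_L\) the quotient \(q/L\) has degree at most \(N\), so it is determined by its values on \(\T\). These vanish off the line \(L=0\). Hence \(\dim\mathcal V_L\le e+1\).

Now put \(W=x^\lambda(1-x)^\mu\) and \(P_i=(\mu x-\lambda(1-x))W^i\) for \(0\le i\le e\). These are \(e+1\) linearly independent polynomials of degree at most \(d\), and for \(t>0\)
\[
\int_0^1x^{\lambda t-1}(1-x)^{\mu t-1}P_i(x)\,{\rm d}x=-\int_0^1W^{t+i-1}W'\,{\rm d}x=0,
\]
because \(W(0)=W(1)=0\). By \eqref{eq:moment} their images in \(\mathcal V\) are divisible by \(L\), and so form a basis of \(\mathcal V_L\). In homogeneous terms, \(L\) divides \(q\) if and only if
\begin{equation}\label{eq:hom}
p=(\mu X-\lambda Y)\,\Phi(X^\lambda Y^\mu,Z^{\lambda+\mu})
\end{equation}
for some \(\Phi\). By Lemma~\ref{lem:iso} the coordinates may be permuted in this criterion. Substituting \eqref{eq:p} and absorbing signs in \(\Phi\) yields the three cases.
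\end{proof}

The vanishing of the integral is an instance of the composition condition known from the polynomial moment problem \cite{PM}. Next we use the rows of index \(1\) to decide which linear factors can coexist.

\begin{theorem}\label{thm:three}
The polynomial \(Q\) has more than one linear factor if and only if
\begin{equation}\label{eq:alt}
P(x)=(1-2x)(2-x)(1+x)\sum_{\substack{i,j\ge0\\2i+3j=d-3}}\gamma_{ij}\,(1-x+x^2)^i\,\bigl(x(1-x)\bigr)^j
\end{equation}
with real \(\gamma_{ij}\). In that case the linear factors are \(u-v\), \(u+2v+N\) and \(2u+v+N\), and \(P\) changes sign on \((0,1)\).
\end{theorem}

\begin{proof}
We first show that among any two linear factors \(L,L'\) of \(q\), at least one defines a median of the triangle. After a permutation of the coordinates, their zeros in \(\T\) are the points
\[
\bigl(N-i(\lambda+\mu),\,i\lambda,\,i\mu\bigr)\quad\text{and}\quad\bigl(i\lambda',\,N-i(\lambda'+\mu'),\,i\mu'\bigr),
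\]
respectively. By Lemma~\ref{lem:rows}, on each row of index \(1\) at least one of \(L,L'\) has its zero in \(\T\). On the row \(\xi=1\) this cannot be \(L\), since \(\lambda+\mu\ge2\) divides \(N\). So it is \(L'\), and \(\lambda'=1\). In the same way the row \(\eta=1\) gives \(\lambda=1\). The row \(\zeta=1\) gives \(\mu=1\) or \(\mu'=1\), which proves the claim.

Suppose that \(L\) is a median. By \eqref{eq:hom} with \(\lambda=\mu=1\) and Lemma~\ref{lem:iso}, the reflection in this median changes \(q\) to \(-q\). The mirror image \(L''\) of \(L'\) is therefore a factor too, passing through the third vertex. By the claim one of \(L',L''\) is a median, hence both are. By Lemma~\ref{lem:cevian} there are no further linear factors.

It follows that \(p\) is alternating in \((X,Y,Z)\). Conversely, if \(p\) is alternating then so is \(q\), which then vanishes on the three medians. The alternating forms on \(X+Y+Z=0\) are the products of \((X-Y)(Y-Z)(Z-X)\) and polynomials in \(XY+YZ+ZX\) and \(XYZ\), which by \eqref{eq:p} is \eqref{eq:alt}. Finally, \eqref{eq:alt} implies \(P(1-x)=-P(x)\).
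\end{proof}

This proves Theorem~\ref{thm:main}(ii). The bound for probability densities is attained for every \(d\ge3\): by Proposition~\ref{prop:linear}, the positive cofactor \((1+(d-2)x)(x+(1-x)^{d-1})\) produces the factor \((d-1)u+v+d-1\).

\section{The exact degree of the rule}\label{sec:degree}

It is shown in \cite{Gnedin} that a cancellation in \eqref{eq:pi} would require a multiple root of \(P\), and that none occurs for \(d=2\). To deal with multiple roots we use a finer notion of leading term, suggested by the normal approximation of the Beta distribution.

Let \(x_0\in\mathbb C\) be a root of the cofactor \(P\), of multiplicity \(m\). Then \(\tau:=x_0(1-x_0)\ne0\). Pass to the variables
\[
z=u+v,\qquad y=u-x_0z,
\]
give \(y\) weight \(1\) and \(z\) weight \(2\), and let \(\init F\) be the sum of the terms of highest weight of a polynomial \(F\). This operation is multiplicative, and \(\init F\) is unchanged by translations of \((u,v)\). Define
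\[
H_0=1,\qquad H_1=y,\qquad H_{j+1}=yH_j+j\tau zH_{j-1}.
\]
At \(z=-1/\tau\) these are the Hermite polynomials \(\mathrm{He}_j(y)\), whose zeros are simple.

\begin{lemma}\label{lem:Hermite}
We have \(\init Q\propto z^{d-m}H_m\).
\end{lemma}

\begin{proof}
For \(V\stackrel d=\mathrm{Beta}(u,v)\) put \(D_j=[z]^\uparrow_j\,\mathbb E(V-x_0)^j\). Integration by parts gives
\[
\mathbb E\bigl[(zV-u)(V-x_0)^j\bigr]=j\,\mathbb E\bigl[V(1-V)(V-x_0)^{j-1}\bigr].
\]
Insert \(zV-u=z(V-x_0)-y\) and \(V(1-V)=\tau+(1-2x_0)(V-x_0)-(V-x_0)^2\) to obtain
\[
D_0=1,\qquad D_1=y,\qquad D_{j+1}=\bigl(y+j(1-2x_0)\bigr)D_j+j\tau(z+j-1)D_{j-1}.
\]
So \(D_j\) is a polynomial of weight \(j\), with \(\init D_j=H_j\). If \(P=\sum_{j=m}^d\gamma_j(x-x_0)^j\), then by \eqref{eq:moment}
\[
Q=[z]^\uparrow_d\,\mathbb EP(V)=\sum_{j=m}^d\gamma_jD_j\,[z+j]^\uparrow_{d-j}.
\]
The \(j\)th term has weight at most \(2d-j\), and \(\gamma_m\ne0\).
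\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Repeated factors were excluded in Lemma~\ref{lem:rows}. Since \(q\) vanishes identically on no side, \(u\) does not divide \(Q(u,v)\), and \(u+v+d\) does not divide \(Q(u+1,v)\).

Suppose an irreducible \(G\) of degree \(h\) divides both \(Q(u,v)\) and \(Q(u+1,v)\). Then \(G(u,v)\) and \(G(u-1,v)\) divide \(Q\). They have the same leading homogeneous form, and they are different because \(G\) contains \(u^h\) by Lemma~\ref{lem:rows}(a). Thus they are not proportional, and their product divides \(Q\).

The leading form of \(Q\) is \(z^dP(u/z)\), so we can choose a root \(x_0\) of \(P\) such that \(y\) divides the leading form of \(G\). Both sides of the inequality \(\deg\init F\le\deg F\), for the ordinary degree, are additive over products. By Lemma~\ref{lem:Hermite} equality holds for \(Q\), hence for \(G\). So \(\init G\) contains a term of the leading form of \(G\), and therefore involves \(y\). Since \(\init G\) is homogeneous in weight, it remains nonconstant when \(z=-1/\tau\). But \((\init G)^2\) divides \(\init Q\), so \(\mathrm{He}_m\) has a multiple zero, a contradiction.
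\end{proof}

\section{Nonlinear factors}\label{sec:nonlinear}

Let \(P\) be a cofactor, and fix a nonempty family of irreducible factors of \(q\), each of degree at least two. By Lemma~\ref{lem:rows} we may take them real and monic in \(\xi\). Writing \(h\) for the degree of a member \(G\), we put
\[
s=\sum_Gh,\qquad M=\sum_Gh(h-1),
\]
so that \(s\le d\) and \(s\le M\). We will show that many branches of these curves run through lattice points on consecutive rows, and then bound the number of such branches in two ways.

\subsection{Lattice arcs}

\begin{definition}
For an integer \(\ell\ge1\), a {\it block} is an interval \([i\ell,(i+1)\ell]\), \(i=0,1,\dots\). A {\it lattice arc} of length \(\ell\) consists of a member \(G\) of the family, a block \(I\), and a real analytic function \(\varphi\) on \(I\) such that
\[
G(\varphi(\eta),\eta)=0\ne G_\xi(\varphi(\eta),\eta)\quad(\eta\in I),\qquad(\varphi(j),j)\in\T\quad(j\in I\cap\mathbb Z).
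\]
The number of lattice arcs of length \(\ell\) is denoted \(n_\ell\).
\end{definition}

Subscripts \(\xi,\eta\) stand for partial derivatives. By the implicit function theorem, different arcs with the same \(G\) and \(I\) have disjoint graphs.

\begin{lemma}\label{lem:arcs}
With \(\Lambda=\ell(\ell+1)\),
\[
n_\ell\ge\frac{s^2}{2\Lambda}-\frac\Lambda8-4M.
\]
\end{lemma}

\begin{proof}
Let \(J\) be an integer nearest to \(s/\Lambda\). Then \(0\le J\le2s/\Lambda\), so \(J\ell\le s\le d\). Over each of the first \(J\) blocks write
\[
G(\xi,\eta)=\prod_{i=1}^h\bigl(\xi-\varphi_i(\eta)\bigr)
\]
with continuous complex functions \(\varphi_i\). This is possible because the roots of a monic polynomial depending continuously on a real parameter admit a continuous enumeration (\cite{Kato}, Chapter~II, \S5). Altogether we have \(Js\) functions, of which we discard two kinds.

First, discard \(\varphi\) if \((\varphi(j),j)\notin\T\) for some integer \(j\) in its block. By Lemma~\ref{lem:rows}(b), the number of such functions in the whole family is at most
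\[
\sum_{i=0}^{J-1}\ \sum_{j=i\ell}^{(i+1)\ell}j=\frac{\Lambda J^2}2.
\]

Second, discard \(\varphi\) if its graph contains a critical point \((\xi_0,\eta_0)\), where \(G=G_\xi=0\). Let \(m\ge2\) be the multiplicity of \(\xi_0\) as a root of \(G(\cdot,\eta_0)\). Restriction to the line \(\eta=\eta_0\) shows that the local intersection number of \(G\) and \(G_\xi\) is at least \(m-1\). These polynomials are coprime, so by B\'ezout's theorem the sum of \(m-1\) over the critical points of \(G\) is at most \(h(h-1)\). The value \(\eta_0\) belongs to at most two blocks, and over each of them the point lies on \(m\le2(m-1)\) graphs. Hence at most \(4M\) functions are of the second kind.

A remaining function is a simple root throughout its block, so it is analytic. The set where it coincides with its complex conjugate, which is also a root, contains the left endpoint and is both closed and open in the block. So the function is real, and gives a lattice arc. It remains to note that
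\[
Js-\frac{\Lambda J^2}2=\frac{s^2}{2\Lambda}-\frac\Lambda2\Bigl(J-\frac s\Lambda\Bigr)^2\ge\frac{s^2}{2\Lambda}-\frac\Lambda8.\qedhere
\]
\end{proof}

\subsection{Short arcs}

As in Jarn\'ik's bound for convex curves \cite{Jarnik}, we play the scarcity of short steps against the total length available.

\begin{proposition}\label{prop:short}
We have \(s^3\le100Md\).
\end{proposition}

\begin{proof}
Call the integer \(w=\varphi(j+1)-\varphi(j)\) the displacement of a lattice arc over \([j,j+1]\). The arcs of a given \(G\) with displacement \(w\) start at distinct common zeros of \(G\) and
\[
G(\xi+w,\eta+1)-G(\xi,\eta).
\]
This difference has degree at most \(h-1\). It is not the zero polynomial, since otherwise \(G\) would be a polynomial in \(\xi-w\eta\), hence reducible. By B\'ezout's theorem the family has at most \(M\) arcs with each displacement.

An arc with displacement \(w\) crosses at least \(|w|\) of the \(N\) lines \(\xi=\frac12,\frac32,\dots,N-\frac12\), at noninteger values of \(\eta\). Different arcs of \(G\) have different crossing points, and each line contains at most \(h\) zeros of \(G\). Hence \(\sum|w|\le sN\), the sum being over all arcs of length one. For every integer \(t\ge1\) it follows that
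\[
n_1t-sN\le\sum_{\rm arcs}(t-|w|)\le M\sum_{w=-t}^t(t-|w|)=Mt^2.
\]
Take \(t=\lceil10d/s\rceil\), so that \(10d\le st\le11d-1\). By Lemma~\ref{lem:arcs} and \(M\ge s\),
\[
\frac{s^2-1}4-4M\le n_1\le\frac{sN}t+Mt\le\frac{s^2}{10}+\frac{11Md}s-1.
\]
Since \(4M\le4Md/s\), we obtain \(3s^2/20\le15Md/s\), as required.
\end{proof}

\subsection{Long arcs}

The count of zeros of derivatives in the next proof follows Bombieri and Pila \cite{BP}.

\begin{proposition}\label{prop:long}
For \(r=\lceil\log_2d\rceil\) we have \(n_{4r}\le(2r-1)M\).
\end{proposition}

\begin{proof}
We claim that for a lattice arc over \([j,j+4r]\) the derivative \(\varphi^{(r)}\) vanishes somewhere in the interior of the block. Let \(E\) be the unit shift. If the claim fails, then by the mean value theorem the differences \((E-1)^r\varphi(i)\), \(j\le i\le j+3r\), are nonzero integers of the same sign. The identity
\[
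(E^4-1)^r=(1+E+E^2+E^3)^r(E-1)^r
\]
then gives \(|(E^4-1)^r\varphi(j)|\ge4^r\). On the other hand \(\varphi\) takes values in \([0,N]\) at the integers, so this quantity is at most \(2^rN<4^r\). The claim follows.

Along an arc of \(G\) we have \(\varphi^{(i)}=F_i/G_\xi^{2i-1}\), where
\[
F_1=-G_\eta,\qquad F_{i+1}=G_\xi\,\mathcal DF_i-(2i-1)F_i\,\mathcal DG_\xi,\qquad\mathcal D=G_\xi\partial_\eta-G_\eta\partial_\xi.
\]
By induction \(\deg F_i\le(2i-1)(h-1)\). If \(G\) has an arc, then it does not divide \(F_r\). Otherwise \(\varphi\) would be a polynomial and \(\xi-\varphi(\eta)\) would divide \(G\), which is irreducible of degree \(h\ge2\) in \(\xi\). So \(G\) and \(F_r\) have at most \((2r-1)h(h-1)\) common zeros. Each arc of \(G\) contains one in its interior, and the interiors of different arcs of \(G\) are disjoint. Summing over the family completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
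For (iii) we may assume \(s_k>0\). Take the family of all irreducible factors with degrees between \(2\) and \(k\). Then \(s=s_k\) and \(M\le(k-1)s\), so Proposition~\ref{prop:short} gives \(s^2\le100(k-1)d\).

Suppose that \(s>100r^3k\). Then \(2^r\ge d>200\), so \(r\ge8\). By Lemma~\ref{lem:arcs} with \(\ell=4r\) and Proposition~\ref{prop:long},
\[
s^2\le4r^2(4r+1)^2+8r(4r+1)(2r+3)M\le70r^4+80r^3ks<70r^4+\tfrac45s^2.
\]
This forces \(s<19r^2\), a contradiction, and (iii) is proved.

Let \(k\) now be the largest degree of an irreducible factor. The bound \(k>d/100\) is trivial for \(d<100\). For \(d\ge100\), part (ii) gives \(k\ge2\) and \(s_k\ge d-3\). Hence \(100(k-1)d\ge(d-3)^2>d(d-6)\), which implies the bound.

Finally, let \(h_1\le\dots\le h_t\) be the degrees of the nonlinear irreducible factors; we may assume \(t\ge1\). Put \(\sigma_i=h_1+\dots+h_i\) and \(C=100r^3\). By (iii), \(\sigma_i\le Ch_i\), that is \(\sigma_{i-1}\le(1-1/C)\sigma_i\). Therefore \(1\le\sigma_1\le d\exp(-(t-1)/C)\), and \(t\le1+C\ln d\le1+70r^4\). Adding at most three linear factors leaves the total below \(100r^4\).
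\end{proof}

\begin{remark}
The constants have not been optimised, and the bounds in (iv) are informative only for large \(d\). Example~\ref{ex:five} shows that the strict lower bound \(d/100\) cannot be raised to \(d/2\) for all \(d\). We do not know whether the number of irreducible factors is bounded by an absolute constant.
\end{remark}

\section{Benchmark priors}\label{sec:bench}

In the model of \cite{Gnedin}, a prior on the rank of the benchmark in a group of size \(g\) yields the corresponding mixture of the densities \(\mathrm{Beta}(j,g-j+1)\), \(1\le j\le g\). An {\it extension} of the rank prior is the law of the rank of the same benchmark after some unobserved players, possibly none, have joined the group. By the identifiability theorem of \cite{Gnedin}, two rank priors give the same density precisely when the one on the larger group is an extension of the other. The following statement was obtained there for small groups, by the same deduction.

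\begin{corollary}
For an initial group of any size, the predictive rule splits into linear factors if and only if the rank prior is an extension of a prior carried by one rank or by two adjacent ranks.
\end{corollary}

\begin{proof}
The density is a polynomial of degree less than \(g\), so \(a,b\) are integers and \(a+b+d<g\). By Corollary~\ref{cor:split}, splitting means \(d\le1\). For \(d=0\) the density is that of rank \(a+1\) among \(a+b+1\) players. For \(d=1\) the cofactor \(P(0)(1-x)+P(1)x\) has positive coefficients, and the density is a mixture of those of ranks \(a+1\) and \(a+2\) among \(a+b+2\) players. Conversely, priors on one rank or two adjacent ranks have \(d\le1\).
\end{proof}

For particular priors the factorisation can be determined completely. For instance, if the cofactor has rational coefficients and is irreducible over \(\mathbb Q\), then \(Q\) is irreducible over \(\mathbb C\), by Lemma~\ref{lem:rows}(c) and comparison of leading forms.

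At the other extreme is the Topp--Leone density \(2\nu x^{\nu-1}(1-x)(2-x)^{\nu-1}\), which arises when the benchmark is the weakest of the winners of \(\nu\) pairs. Here the cofactor has a single root, and \(Q\) is a Krawtchouk polynomial viewed as a function of both its argument and its size parameter; see \cite{Cullinan} for related irreducibility questions. We use Schur's theorem \cite{Schur1,Schur2} that \(\mathrm{He}_d(y)\) for even \(d\ge4\), and \(\mathrm{He}_d(y)/y\) for odd \(d\ge3\), are irreducible over \(\mathbb Q\).

\begin{proposition}
For the Topp--Leone prior with integer \(\nu\ge3\), the polynomial \(Q\) is irreducible if \(\nu\) is odd. If \(\nu\) is even, it is the product of \(A+2B+2\nu+2\) and an irreducible polynomial.
\end{proposition}

\begin{proof}
We have \(d=\nu-1\), \(P=(2-x)^d\), \(u=A+\nu\) and \(v=B+2\). The case \(d=2\) follows from Theorem~\ref{thm:main}(ii). In general the irreducible factors of \(Q\) may be taken with rational coefficients, and \(\init Q\propto H_d\) by Lemma~\ref{lem:Hermite} with \(x_0=2\), \(\tau=-2\). Applying \(\init\) to the factors and setting \(z=\frac12\) gives a factorisation of \(\mathrm{He}_d\) over \(\mathbb Q\). No degree has increased and their sum is still \(d\), so all degrees are preserved. By Schur's theorem, \(Q\) is irreducible for even \(d\ge4\), while for odd \(d\) the only possible proper factorisation has irreducible factors of degrees \(1\) and \(d-1\). For odd \(d\),
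\[
P=(2-x)\bigl(4(1-x)+x^2\bigr)^{(d-1)/2},
\]
and Proposition~\ref{prop:linear} with \(\lambda=\mu=1\) supplies the factor \(u+2v+d-1=A+2B+2\nu+2\).
\end{proof}

\end{document}
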